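# Constant adaptivity gaps for project scheduling with budgeted or independent durations

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust project scheduling; Budgeted uncertainty; Multi-stage optimization; Release dates; Adaptivity gap

## Abstract

We study the execution of a project with uncertain durations, precedence constraints and no resource constraints. Tasks may be held back, and each task incurs costs for finishing early or late. Two-stage models of this problem adapt a baseline schedule with knowledge of the whole scenario. We show that a baseline that is optimal for the Γ-robust two-stage model can be worse than the best one by a factor $\Omega(n)$, for $n$ tasks, once decisions may only depend on the past.

Our main result is that fixed release dates with right-shifting are within a constant factor of the best fully adaptive policy, on every acyclic network and for all nonnegative separable earliness and lateness costs. For worst-case costs under one separable uncertainty budget, the factor is at most 4. For expected costs under independent durations, it is at most $e/(e-1)\approx1.582$. For a prescribed baseline, the first factor cannot be improved below 3 and the second is best possible. For linear costs, a baseline and release dates can be found by linear programming. The robust program has polynomial size for fixed integer Γ. The stochastic program uses sampling, loses a factor $1+\varepsilon$, and has polynomial size if the ratio of lateness to baseline cost rates is polynomially bounded.

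## 1. Introduction

In the project scheduling problem (PSP), finish times have to be assigned to tasks that are linked by precedence constraints. When durations are uncertain, there are two main ways to proceed (Herroelen and Leus, 2005). One can fix a protected baseline schedule and repair it by a simple rule. Or one can use a policy, which takes each decision in the light of everything observed so far. A baseline is easy to communicate, whereas a policy is a decision tree that may be exponentially large. It is therefore a basic question how much is lost by the first approach.

Koster et al. (2024) propose a Γ-robust model for choosing the baseline, following the stochastic model of Zhu et al. (2007). Each task has a cost for its planned finish time and costs for finishing earlier or later than planned. Both models have two stages: the baseline is fixed, all durations are revealed, and the schedule is adapted. The second stage may thus finish a task early to make room for a delay that has not occurred yet. A project manager cannot do this. The manager faces a multi-stage problem, in which even the order of the observations depends on earlier decisions.

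In this paper, we compare the best policy for this multi-stage problem with *release date policies*. Such a policy fixes one date $r_v$ for each task $v$ in advance and finishes $v$ as soon as possible, but not before $r_v$. The ratio of the two optimal costs is the *adaptivity gap*. Throughout, there are no resource constraints, tasks may be held back, and the cost is a sum of nonnegative earliness and lateness costs of single tasks. Our contributions are as follows.

First, we show that hindsight matters. The Γ-robust two-stage model can underestimate the achievable cost by a factor $\Omega(\sqrt n)$. Its optimal baseline can be a factor $\Omega(n)$ worse than the best baseline, however it is executed (Theorem 1).

Second, under budgeted uncertainty the adaptivity gap is at most 4 (Theorem 2). The bound does not depend on the network, the costs or Γ, and it holds for every uncertainty set defined by one separable budget. For a prescribed baseline we prove a lower bound of 3 (Theorem 3). We do not determine the exact constant.

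Third, for independent random durations with arbitrary distributions, the adaptivity gap is at most $e/(e-1)$ (Theorem 4). For a prescribed baseline this is tight (Theorem 5). The proof rests on a maximal inequality for policies, which also gives a guarantee for planned lead times in assembly networks (Corollary 1).

Finally, for linear costs these bounds reduce the multi-stage problem, including the choice of the baseline, to a linear program. We obtain a 4-approximation in the robust case, which is polynomial for fixed integer Γ (Theorem 6). In the stochastic case we obtain the ratio $(1+\varepsilon)e/(e-1)$ with high probability. The number of samples is polynomial in $n$, $1/\varepsilon$ and the largest ratio of lateness to baseline cost rates (Theorem 7).

Section 2 reviews earlier work. Section 3 defines the multi-stage problem and compares it with the two-stage problem. Sections 4 and 5 treat the robust and the stochastic case. Section 6 contains the algorithms, and Section 7 concludes.

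## 2. Literature review

Budgeted uncertainty is due to Bertsimas and Sim (2004). Bruni et al. (2017) and Bold and Goerigk (2021) apply it to two-stage project scheduling with the makespan objective. There, once resource conflicts are resolved, the earliest schedule is optimal and needs no hindsight. This changes when earliness is penalized, as in Zhu et al. (2007) and Koster et al. (2024). The latter prove that their second-stage problem is strongly NP-hard and give an exact algorithm and heuristics. Their model is close to the recoverable robustness of Liebchen et al. (2009).

Release date policies are well established under several names. They appear as railway scheduling (Van de Vonder et al., 2005), feeding buffers (Trietsch, 2006), gates (Bendavid and Golany, 2009) and planned order releases (Axsäter, 2005). Deblaere et al. (2011) combine release dates with a baseline and earliness and tardiness costs. Mountakis et al. (2017) compute release dates from sampled durations by linear programming. These works optimize or evaluate policies within a restricted class. We are not aware of an earlier constant bound for general networks against all non-anticipative policies in the sense of Möhring et al. (1984).

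The value of adaptivity has been bounded in other settings. Cohen et al. (2021) and Sagnol and Schmidt genannt Waldschmidt (2021) treat the makespan on parallel machines. Bertsimas et al. (2011) give multi-stage bounds that depend on the symmetry of the uncertainty sets. El Housni and Goyal (2021) prove a ratio of $O(\log n/\log\log n)$ for affine policies in two-stage problems with budgeted uncertainty. They require a nonnegative recourse matrix, which precedence constraints do not provide. Constant adaptivity gaps are known for several stochastic maximization problems (Dean et al., 2008; Asadpour and Nazerzadeh, 2016; Bradac et al., 2019).

Our proofs adapt some known ideas. The adversary in Section 4 uses a threshold on marginal gain, as in robust covering (Gupta et al., 2014) and streaming submodular maximization (Badanidiyuru et al., 2014). Lemma 4 is modeled on Lévy's maximal inequality (see Loève, 1977), with the added difficulty that the policy chooses the order of the observations. The random threshold in Theorem 4 is familiar from prize-collecting problems (Williamson and Shmoys, 2011, Section 5.7). The sampling argument in Section 6 follows Charikar et al. (2005).

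## 3. The multi-stage problem

Let $G=(V,A)$ be a directed acyclic graph with $V=\{v_0,\dots,v_{n+1}\}$, unique source $v_0$ and unique sink $v_{n+1}$. We write $v\preceq w$ if there is a path from $v$ to $w$. If also $v\ne w$, then $w$ is a *descendant* of $v$. A *scenario* is a vector $p\in\mathbb R_+^V$ of durations with $p_{v_0}=p_{v_{n+1}}=0$. A vector $C$ of finish times is feasible for $p$ if

$$C_{v_0}=0,\qquad C_w\ge C_v+p_w\quad\forall\,(v,w)\in A.$$

In particular, a task may be held after its work is done, as in Koster et al. (2024). For $v\preceq w$, let $D_p(v,w)$ be the largest total duration of a path from $v$ to $w$, not counting $p_v$. Every feasible schedule satisfies

$$C_w\ge C_v+D_p(v,w)\qquad\forall\,v\preceq w.\tag{1}$$

Each task has a nonincreasing earliness cost $\varphi_v^-:\mathbb R_+\to\mathbb R_+$ and a nondecreasing lateness cost $\varphi_v^+:\mathbb R_+\to\mathbb R_+$. The *cost* of $C$ is $\Phi^-(C)+\Phi^+(C)$, where $\Phi^\pm(C):=\sum_v\varphi_v^\pm(C_v)$.

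The main example is given by a baseline $F\ge0$ and rates $d^-,d^+\ge0$:

$$\varphi_v^-(x)=d_v^-(F_v-x)^+,\qquad\varphi_v^+(x)=d_v^+(x-F_v)^+.\tag{2}$$

We call these costs *linear*. If the baseline is a decision, the *total cost* also includes $c^TF$ for a given $c\ge0$.

### 3.1. Policies

A task is *visible* once all its predecessors are finished. A *policy* finishes the tasks one by one, beginning with $v_0$ at time 0. In each step, it selects an unfinished visible task and a feasible finish time that is not earlier than the time of the previous step. This choice may depend only on the previous steps and the durations of the visible tasks. We write $C(p)$ for the resulting schedule.

Only visible tasks can be in process, so this definition covers every strategy that learns durations by running the tasks. It is slightly more generous, since it reveals a duration as soon as the task could start. This only strengthens our upper bounds. The policies that we construct in examples do not use the extra information.

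**Lemma 1.** *Fix a policy and two scenarios $p,p'$.*

*(i) If $p$ and $p'$ differ only on descendants of $v$, then the policy takes the same steps in both, up to and including the step that finishes $v$.*

*(ii) Let $K_\tau(p):=\{v:C_v(p)<\tau\}$. If $p'$ agrees with $p$ on every task whose predecessors all lie in $K_\tau(p)$, then $K_\tau(p')=K_\tau(p)$.*

**Proof.** No descendant of $v$ is visible before $v$ is finished, so (i) follows by induction on the steps.

For (ii), let $K=K_\tau(p)$. Since the times are nondecreasing, the first $|K|$ steps under $p$ finish exactly the tasks in $K$. These steps and the next one, if it exists, only use durations on which $p$ and $p'$ agree. They are therefore the same under $p'$, and the next step takes place at time $\tau$ or later. ∎

*Release dates* are a vector $r\in\mathbb R_+^V$ with $r_{v_0}=0$. The corresponding policy produces the schedule with $C^r_{v_0}=0$ and

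$$C_w^r(p)=\max\Big\{r_w,\ \max_{(v,w)\in A}C_v^r(p)+p_w\Big\}=\max_{v\preceq w}\big(r_v+D_p(v,w)\big).\tag{3}$$

Since $C^r(p)\ge r$, its cost in scenario $p$ is at most

$$\Phi^-(r)+\Phi^+(C^r(p)).\tag{4}$$

We will prove our upper bounds for this larger quantity, which is easier to optimize.

In all examples, a *gate* is a task of fixed duration whose only predecessor is $v_0$. Cost rates that are not mentioned are zero. Tasks without a stated predecessor or successor are joined to $v_0$ or $v_{n+1}$, respectively.

**Example 1.** Without an assumption on the uncertainty, the adaptivity gap can be linear in $n$. Take gates $g_1,\dots,g_m$ with duration 1, $F=2$ and $d^-=1$. Each $g_j$ is followed by a task $x_j$ with $F=2$ and $d^+=m$. In scenario $i\in\{1,\dots,m\}$, task $x_i$ takes one time unit, the other $x_j$ take none, and one further parallel task takes $i/(m+1)$.

A policy learns $i$ before time 1. It can finish $g_i$ at time 1 and hold the other gates until time 2, at cost 1. Under release dates, $g_j$ finishes at a fixed time $1+z_j$ with $z_j\ge0$. The average cost over the $m$ scenarios is then at least $\sum_j\big((1-z_j)^++z_j\big)\ge m$.

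### 3.2. Relation to the two-stage problem

Koster et al. (2024) use linear costs and the scenarios

$$p_v=t_v+\xi_vu_v,\qquad\xi\in[0,1]^V,\quad\sum_v\xi_v\le\Gamma.\tag{5}$$

Their *two-stage problem* minimizes the worst-case total cost over $F$, where any feasible schedule may be chosen in each scenario. The *multi-stage problem* minimizes the same objective over $F$ and all policies.

**Theorem 1.** *For linear costs and the scenarios (5) with $\Gamma=1$, there are arbitrarily large instances of each of the following kinds.*

*(i) The two-stage value is at most 2, and the multi-stage value is at least $\sqrt n/3$.*

*(ii) The multi-stage value is at most 4, but every optimal two-stage baseline has worst-case cost at least $n/24$ under every policy.*

**Proof.** Take $m$ parallel chains $x_{i,1},\dots,x_{i,k}$, so that $n=mk$. These tasks have $t=0$, $u=1$, $d^-=1/k$ and $d^+=m$. The sink $s=v_{n+1}$ has $c_s=1$ and $d_s^+=m$.

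In the two-stage problem, set $F_v=1$ for all $v\ne v_0$. In scenario $\xi$, finish $x_{i,j}$ at time $1-\sum_{l>j}\xi_{i,l}$ and the sink at time 1. This is feasible, no task is late, and the earliness cost is at most $\sum_{i,l}\xi_{i,l}\le1$. Thus, the two-stage value is at most 2.

Now take any baseline $F$ and any policy with worst-case cost $Y$. Let $C^0$ be its schedule for $\xi=0$, and let $x_{i,0}:=v_0$. If only $x_{i,j}$ is delayed, its predecessor still finishes at time $C^0_{i,j-1}$ by Lemma 1(i). The lateness costs in this scenario and in the scenario $\xi=0$ give

$$F_{i,j}\ge C^0_{i,j-1}+1-\frac Ym,\qquad C^0_{i,k}\le C^0_s\le F_s+\frac Ym.$$

We insert these bounds into the earliness cost for $\xi=0$. The sum over $j$ telescopes, and

$$Y\ge\frac1k\sum_{i,j}\big(F_{i,j}-C^0_{i,j}\big)\ge m-Y-\frac mkF_s-\frac Yk.$$

Hence $3Y\ge m(1-F_s/k)$.

For (i), let $m=k$. Then $F_s+Y\ge k/3$.

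For (ii), let $k=4$. An optimal two-stage baseline has $F_s\le2$, so $Y\ge m/6=n/24$. In contrast, the baseline $F_{i,j}=j$, $F_s=4$ can be met exactly in every scenario and has total cost 4. ∎

## 4. The Γ-robust multi-stage problem

### 4.1. Separable budgets

Let $t$ be a nominal scenario. For each task, let $b_v:\mathbb R_+\to[0,\infty]$ be any function with $b_v(t_v)=0$. We set

$$b(p):=\sum_vb_v(p_v),\qquad\mathcal U_\Gamma:=\{p\text{ scenario}:b(p)\le\Gamma\}.$$

This includes (5), its discrete and weighted versions, and axis-parallel ellipsoids. Durations below the nominal value are allowed.

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum. For $x,y\in\mathbb R_+^V$, the additional lateness cost of $x$ given $y$ is

$$\Delta(x\mid y):=\Phi^+(x\vee y)-\Phi^+(y)=\sum_w\big(\varphi_w^+(x_w)-\varphi_w^+(y_w)\big)^+.$$

It is nondecreasing in $x$, nonincreasing in $y$, and at most $\Phi^+(x)$. Comparing the terms of each task also gives

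$$\Phi^+(x^1\vee\dots\vee x^m)\le\Phi^+(y)+\sum_{i=1}^m\Delta(x^i\mid y).\tag{6}$$

A *disruption behind $v$* is a scenario $q\ge t$ that differs from $t$ only on descendants of $v$. For $\tau\ge0$, define $a(v,\tau,q)\in\mathbb R_+^V$ by

$$a(v,\tau,q)_w:=\begin{cases}\tau+D_q(v,w)&\text{if }v\preceq w,\\0&\text{otherwise.}\end{cases}$$

By (1), every policy satisfies

$$a(v,\tau,q)\le C(p)\qquad\text{whenever }q\le p\text{ and }\tau\le C_v(p).\tag{7}$$

Thus, a policy cannot see a disruption behind $v$ before it finishes $v$, and it cannot avoid the resulting lateness afterwards.

### 4.2. The upper bound

We first show that, against release dates, each scenario splits into disruptions that share the budget.

**Lemma 2.** *For all release dates $r$ and every scenario $p$, there are a set $R\subseteq V$ and disruptions $q^v$ behind $v\in R$ such that*

$$\sum_{v\in R}b(q^v)\le b(p)\qquad\text{and}\qquad C^r(p)\le\bigvee_{v\in R}a(v,r_v,q^v).$$

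**Proof.** Let $R:=\{v:C_v^r(p)=r_v\}$, which contains $v_0$. By (3), each $w\notin R$ has a predecessor $w'$ with $C^r_w(p)=C^r_{w'}(p)+p_w$. Choosing one such predecessor for each $w\notin R$ partitions $V$ into out-trees with roots in $R$.

For $v\in R$, set $q^v_w:=\max\{p_w,t_w\}$ if $w\ne v$ lies in the tree of $v$, and $q^v_w:=t_w$ otherwise. The trees are disjoint and $b_w(\max\{p_w,t_w\})\le b_w(p_w)$, which gives the first inequality. If $w$ lies in the tree of $v$, the tree path shows that $C_w^r(p)\le r_v+D_{q^v}(v,w)$. ∎

Next, we construct a scenario that forces a given policy to protect itself against all small disruptions. The adversary follows the policy and commits to every small disruption that is worth its share of the budget. It cannot run out of budget, because the policy would then have paid too much.

**Lemma 3.** *Let a policy have cost at most $Z>0$ on all of $\mathcal U_B$. Let $0<s<B$, $\delta>0$ and $\mu:=Z/(B-s)$. Then there is a scenario $p^*\in\mathcal U_B$ whose schedule $C^*:=C(p^*)$ satisfies*

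$$\Delta\big(a(v,C_v^*,q)\mid C^*\big)\le\mu\,b(q)+\delta$$

*for every $v\in V$ and every disruption $q$ behind $v$ with $b(q)\le s$.*

**Proof.** We maintain a scenario $p\ge t$ and a vector $y$, starting with $p=t$ and $y=0$. There are $|V|$ phases. In phase $i$, let $v$ be the $i$-th task that the policy finishes in the current scenario $p$, and let $\tau=C_v(p)$. As long as there is a disruption $q$ behind $v$ with

$$b(q)\le s\qquad\text{and}\qquad\Delta\big(a(v,\tau,q)\mid y\big)>\mu\,b(q)+\delta,\tag{8}$$

we replace $p$ by $p\vee q$ and $y$ by $y\vee a(v,\tau,q)$.

We claim that at all times

$$p\in\mathcal U_B,\qquad\mu\,b(p)\le\Phi^+(y),\qquad y\le C(p).\tag{9}$$

This holds at the start, and it implies $\Phi^+(y)\le Z$. Consider an update in phase $i$.

Before the update, $b(p)\le Z/\mu=B-s$. Each entry of $p\vee q$ is an entry of $p$ or of $q$, so $b(p\vee q)\le b(p)+b(q)\le B$. This preserves the first condition. By (8), $\Phi^+(y)$ grows by more than $\mu\,b(q)$, which preserves the second.

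The update changes only descendants of $v$. By Lemma 1(i), the first $i$ steps of the policy stay the same. Hence $y$ is a maximum of vectors $a(v',\tau',q')$ with $q'\le p$ and $\tau'=C_{v'}(p)$ for the new scenario $p$. The third condition now follows from (7).

Each update increases $\Phi^+(y)\le Z$ by more than $\delta$, so the process ends. Let $p^*$ be the final scenario. The task $v$ and the time $\tau$ of phase $i$ form the $i$-th step of the policy under $p^*$. In particular, every task has its phase, and $\tau=C_v^*$. At the end of that phase, no disruption satisfies (8). The vector $y$ only grows afterwards and ends at most at $C^*$. Since $\Delta$ is nonincreasing in its second argument, the lemma follows. ∎

The scenario $p^*$ does not protect against large disruptions, since they may no longer fit into the budget. For these, we use the nominal scenario.

**Theorem 2.** *Let $\Gamma>0$, and let a policy have cost at most $Z$ on all of $\mathcal U_\Gamma$. For every $\varepsilon>0$, there are release dates $r$ with*

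$$\Phi^-(r)+\Phi^+(C^r(p))\le4Z+\varepsilon\qquad\forall\,p\in\mathcal U_\Gamma.$$

*In particular, the adaptivity gap under one separable budget is at most 4.*

**Proof.** We may assume $Z>0$ by increasing it slightly. Apply Lemma 3 with $B=\Gamma$, $s=\Gamma/2$ and $\delta=\varepsilon/|V|$, so that $\mu=2Z/\Gamma$. Let $C^0:=C(t)$ and define

$$r:=C^0\wedge C^*.$$

We claim that every disruption $q$ behind a task $v$ with $b(q)\le\Gamma$ satisfies

$$\Delta\big(a(v,r_v,q)\mid C^*\big)\le\mu\,b(q)+\delta.\tag{10}$$

If $b(q)\le\Gamma/2$, this follows from Lemma 3 and $r_v\le C_v^*$. Otherwise, we use that $q\in\mathcal U_\Gamma$. Lemma 1(i) gives $C_v(q)=C_v^0\ge r_v$. By (7), the left side of (10) is at most $\Phi^+(C(q))\le Z\le\mu\,b(q)$.

Now let $p\in\mathcal U_\Gamma$. Lemma 2, (6) and (10) give

$$\Phi^+(C^r(p))\le\Phi^+(C^*)+\sum_{v\in R}\big(\mu\,b(q^v)+\delta\big)\le\Phi^+(C^*)+2Z+\varepsilon.$$

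Moreover, $\Phi^-(r)\le\Phi^-(C^0)+\Phi^-(C^*)$. Adding these inequalities and using $\Phi^-(C^0)\le Z$ and $\Phi^-(C^*)+\Phi^+(C^*)\le Z$ proves the theorem. ∎

The factor improves against a policy that has to withstand a much larger budget. Suppose its cost is at most $Z$ on $\mathcal U_B$ with $B>\Gamma$. Then we can take $s=\Gamma$ and $r=C^*$, and the same calculation gives the bound $ZB/(B-\Gamma)+\varepsilon$ on $\mathcal U_\Gamma$.

### 4.3. A lower bound

**Theorem 3.** *For linear costs with a prescribed baseline and the scenarios (5), there are instances with adaptivity gap at least $3-\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Let $\Gamma=k\ge2$ be an integer, $\eta:=1/\sqrt k$ and $T_j:=k+3j$. All tasks other than gates and dummies have $t=0$ and $u=1$. The network consists of $k+2$ parallel branches.

- Branch 0 is a chain of $k$ tasks. The last one has $F=k-1$ and $d^+=1$.
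- For $1\le j\le k$, branch $j$ begins with a gate $g_j$ with duration $T_j$, $F=T_j+1$ and $d^-=1/k$. It is followed by one task with $F=T_j+1$ and $d^+=\eta$.
- Branch $k+1$ begins with a gate $g_{k+1}$ with duration $T_{k+1}$, $F=T_{k+1}+1$ and $d^-=1$. It is followed by a chain of $k$ tasks. The last one has $F=T_{k+1}+k$ and $d^+=\sqrt k$.

We first describe a policy of cost at most $1+2\eta$. It either finishes $g_j$ at time $T_j$ or holds it until $T_j+1$, and it holds no other task. At time $T_j$, the branches $0,\dots,j-1$ are complete. Let $X$ be the total delay in branch 0, and let $Y_j$ be the total delay in the branches $1,\dots,j-1$.

If $X\ge k-1$, the policy holds all gates. The remaining budget is at most 1, so the cost is at most $1+\eta$.

If $X<k-1$, the policy holds $g_j$ for $j\le k$ if and only if $Y_j<1$. It holds $g_{k+1}$ if and only if $Y_{k+1}\ge1$. The branches 0 and $k+1$ are then never late. The total delay behind held gates $g_j$ with $j\le k$ is less than 2, so the lateness cost is at most $2\eta$. Either $g_{k+1}$ is held or all other gates are, so the earliness cost is at most 1.

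Now consider release dates with worst-case cost at most 3. Gate $g_j$ finishes at a fixed time $T_j+z_j$ with $z_j\ge0$. Delaying the $k$ tasks behind $g_1,\dots,g_k$ shows that $\eta\sum_{j\le k}z_j\le3$, that is, $\frac1k\sum_{j\le k}z_j\le3\eta$. Delaying the chain behind $g_{k+1}$ shows that $z_{k+1}\le3\eta$. If all of branch 0 is delayed, the cost is therefore at least $1+2(1-3\eta)$.

The gap is thus at least $(3-6\eta)/(1+2\eta)$, which tends to 3. ∎

## 5. The stochastic multi-stage problem

We now assume that the durations $p_v$ are independent random variables, and we minimize the expected cost over measurable policies. Randomized policies need no separate treatment, since their random choices can be fixed without increasing the expected cost.

### 5.1. A maximal inequality for policies

We will use quantiles of the finish times of a given policy as release dates. In a large network, many tasks will typically finish before their quantiles, and (3) takes a maximum over all of them. Nevertheless, the expected lateness cost grows only by a constant factor.

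**Lemma 4.** *Let the durations be independent, let $C$ be the schedule of a policy, and let $\gamma\in(0,1]$. If release dates $r$ satisfy $\mathbb P(C_v\ge r_v)\ge\gamma$ for every $v$, then*

$$\mathbb P\big(\varphi_w^+(C_w^r)>s\big)\le\frac1\gamma\,\mathbb P\big(\varphi_w^+(C_w)>s\big)\qquad\forall\,w\in V,\ s\ge0.$$

*Consequently, $\mathbb E\,\Phi^+(C^r)\le\mathbb E\,\Phi^+(C)/\gamma$.*

**Proof.** Fix $w$ and $s$. Number the tasks $v\preceq w$ as $1,\dots,m$ such that $r_1\le\dots\le r_m$. Define the events

$$E_i:=\big\{\varphi_w^+\big(r_i+D_p(i,w)\big)>s\big\}.$$

The event $E_i$ depends only on the durations of descendants of $i$. By (3), the union of the $E_i$ is the event $\{\varphi_w^+(C_w^r)>s\}$.

Let $H_i$ be the event that the following three conditions hold:

1. $C_i\ge r_i$;
2. $E_i$ occurs;
3. $E_j$ does not occur for any $j>i$ with $C_j\ge r_i$.

The events $H_i$ are pairwise disjoint. Indeed, if $H_j$ occurs and $i<j$, then $C_j\ge r_j\ge r_i$ and $E_j$ occurs, which violates the third condition of $H_i$. By (1), each $H_i$ implies $\varphi_w^+(C_w)>s$. Thus,

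$$\mathbb P\big(\varphi_w^+(C_w)>s\big)\ge\sum_i\mathbb P(H_i).\tag{11}$$

To bound $\mathbb P(H_i)$, we condition on the set $K_{r_i}$ of tasks finished before time $r_i$. Let $K$ be a possible value of this set with $i\notin K$. By Lemma 1(ii), the event $\{K_{r_i}=K\}$ depends only on the durations of tasks whose predecessors all lie in $K$. Since $K$ is closed under taking predecessors, none of these tasks is a descendant of a task outside $K$. The event is therefore independent of the family $(E_j)_{j\notin K}$. It follows that

$$\begin{aligned}\mathbb P(H_i)&=\sum_{K\not\ni i}\mathbb P(K_{r_i}=K)\;\mathbb P\Big(E_i\setminus\bigcup_{j>i,\ j\notin K}E_j\Big)\\&\ge\mathbb P(C_i\ge r_i)\;\mathbb P\Big(E_i\setminus\bigcup_{j>i}E_j\Big)\ \ge\ \gamma\,\mathbb P\Big(E_i\setminus\bigcup_{j>i}E_j\Big).\end{aligned}$$

The sets $E_i\setminus\bigcup_{j>i}E_j$ partition $\bigcup_iE_i$. Together with (11), this proves the first claim. The second follows by integrating over $s$ and summing over $w$. ∎

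### 5.2. The adaptivity gap

By Lemma 4, the medians of the finish times already give a factor of 2. A random quantile does better. The parameter $\sigma$ in the next theorem is needed in Section 5.3.

**Theorem 4.** *Let the durations be independent, let $C$ be the schedule of a policy, and let $\sigma>0$. There are release dates $r$ with*

$$\Phi^-(r)+\mathbb E\,\Phi^+(C^r)\le\frac{\mathbb E\,\Phi^-(C)+\sigma\,\mathbb E\,\Phi^+(C)}{1-e^{-\sigma}}.$$

*In particular, the case $\sigma=1$ shows that the adaptivity gap is at most $e/(e-1)$.*

**Proof.** For $\theta\in(0,1)$, let $r_v(\theta):=\inf\{x:\mathbb P(C_v\le x)\ge\theta\}$. Then $r_{v_0}(\theta)=0$ and $\mathbb P(C_v\ge r_v(\theta))\ge1-\theta$. If $\theta$ is uniform on $(0,1)$, then $r_v(\theta)$ has the distribution of $C_v$.

Let $\alpha:=1-e^{-\sigma}$. Since the earliness cost is nonnegative and separable,

$$\int_0^\alpha\Phi^-(r(\theta))\,d\theta\le\int_0^1\Phi^-(r(\theta))\,d\theta=\mathbb E\,\Phi^-(C).$$

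By Lemma 4,

$$\int_0^\alpha\mathbb E\,\Phi^+(C^{r(\theta)})\,d\theta\le\mathbb E\,\Phi^+(C)\int_0^\alpha\frac{d\theta}{1-\theta}=\sigma\,\mathbb E\,\Phi^+(C).$$

We add these inequalities and divide by $\alpha$. Some $\theta\in(0,\alpha)$ is at least as good as the average, and we take $r=r(\theta)$. ∎

**Theorem 5.** *The factor $e/(e-1)$ is best possible, even for linear costs with a prescribed baseline and independent durations with at most two values each.*

**Proof.** Let $k\ge2$ and $\beta:=1-1/k$. Take a chain $x_1,\dots,x_k$, followed by $x_{k+1}:=v_{n+1}$. Each $x_j$ with $j\le k$ is *long* (duration 1) with probability $\beta$ and *short* (duration 0) otherwise. For $j=1,\dots,k$, add a gate $g_j$ with successor $x_{j+1}$, duration $j-1$, baseline $F=j$ and earliness rate

$$d_j^-:=(1-\beta)\beta^{k-j}.$$

The sink has $F=k-1$ and $d^+=1$. Note that $d_j^-$ is the probability that $x_j$ is the last short task among $x_1,\dots,x_k$. Hence $\beta^k+\sum_jd_j^-=1$.

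Under release dates, $g_j$ finishes at a fixed time $j-1+z_j$ with $z_j\ge0$. If $x_j$ is the last short task, the sink is late by at least $z_j$. If all tasks are long, it is late by at least 1. The expected cost is therefore at least

$$\beta^k+\sum_jd_j^-\big((1-z_j)^++z_j\big)\ge1.$$

Now consider the policy that holds $g_j$ until time $j$ if $x_1,\dots,x_j$ are all long, and holds nothing else. This condition is known at time $j-1$: either a short task has already been seen, or $x_j$ starts at that time and is short exactly if it ends at once.

By induction on $j$, the tasks $x_j$ and $g_j$ both finish at time $j$ if $x_1,\dots,x_j$ are all long, and by time $j-1$ otherwise. The sink is thus late only if all $k$ tasks are long, and then by one unit. The expected cost is

$$\beta^k+\sum_jd_j^-(1-\beta^j)=1-k(1-\beta)\beta^k=1-\Big(1-\frac1k\Big)^k,$$

which tends to $1-1/e$. ∎

### 5.3. Planned lead times

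A common model for assembly networks controls start times rather than finish times. The product is due at time $T$ and is delivered at time $\max\{C_{v_{n+1}},T\}$. Task $v$ incurs a holding cost $h_v\ge0$ per time unit from its start $S_v$ until delivery. Late delivery costs $\rho>0$ per time unit. The cost is

$$\sum_vh_v\big(\max\{C_{v_{n+1}},T\}-S_v\big)+\rho\,(C_{v_{n+1}}-T)^+.\tag{12}$$

**Corollary 1.** *Let the durations be independent and $\sigma:=\rho/(\rho+\sum_vh_v)$. For every policy, there are fixed earliest start times whose expected cost (12) is at most $1/(1-e^{-\sigma})$ times that of the policy.*

**Proof.** Insert in front of each task $v$ a task of duration zero that takes over the predecessors of $v$. Its finish time represents $S_v$. Set

$$\Phi^-:=\sum_vh_v(T-S_v)^+,\qquad\Phi^+:=\Big(\rho+\sum_vh_v\Big)(C_{v_{n+1}}-T)^+.$$

Since $S_v\le C_{v_{n+1}}$, the cost (12) lies between $\Phi^-+\sigma\Phi^+$ and $\Phi^-+\Phi^+$. Apply Theorem 4, and then set the release dates of the original tasks to zero. This leaves $\Phi^-(r)$ unchanged and does not increase $C^r$. ∎

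## 6. Computing a baseline and release dates

We return to linear costs and let the baseline be a decision. The proofs above start from a given policy, but the algorithms do not need one, because (4) is jointly convex in $F$ and $r$.

Replacing each $r_w$ by $\max_{v\preceq w}r_v$ does not change $C^r$ and does not increase $\Phi^-(r)$. We may therefore require $r$ to be nondecreasing along arcs. For a finite list $P$ of scenarios, consider the following linear program, in which all variables are nonnegative and $r_{v_0}=0$:

$$\begin{aligned}\min\ \ &c^TF+\sum_vd_v^-y_v^-+\Omega\\\text{s.t.}\ \ &y_v^-\ge F_v-r_v&&\forall\,v\in V\\&r_w\ge r_v&&\forall\,(v,w)\in A\\&C_w^p\ge C_v^p+p_w&&\forall\,(v,w)\in A,\ p\in P\\&C_v^p\ge r_v,\quad y_v^p\ge C_v^p-F_v&&\forall\,v\in V,\ p\in P\\&\Omega\ge\sum_vd_v^+y_v^p&&\forall\,p\in P.\end{aligned}\tag{13}$$

For fixed $F$ and $r$, the smallest feasible $C^p$ is $C^r(p)$. Thus, (13) minimizes $c^TF+\Phi^-(r)+\max_{p\in P}\Phi^+(C^r(p))$.

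### 6.1. The robust case

**Theorem 6.** *Consider linear costs and the scenarios (5) with a positive integer Γ. Let $P$ consist of the scenarios with binary $\xi$. An optimal solution of (13) gives a baseline and release dates whose worst-case total cost is at most four times the multi-stage value. The program has $n^{O(\Gamma)}$ variables and constraints.*

**Proof.** By (3), $\Phi^+(C^r(p))$ is convex in $\xi$. Its maximum is attained at a vertex of the polytope in (5), and all vertices are binary. By (4), the value of (13) therefore bounds the worst-case total cost of its solution.

Conversely, take any baseline $F$ and any policy with worst-case cost $Z$. By Theorem 2, the value of (13) is at most $c^TF+4Z+\varepsilon$ for every $\varepsilon>0$. ∎

For larger Γ, the scenarios can be generated one at a time. Finding the worst scenario for given $F$ and $r$ is a second-stage problem of Koster et al. (2024) with $d^-=0$. To see this, append to each task $w$ a task of duration zero that takes over its successors and lateness cost, and give the new task an additional predecessor of fixed duration $r_w$. Their mixed-integer program can thus serve for separation. We do not claim polynomial running time when Γ is part of the input.

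### 6.2. The stochastic case

We now let $P$ consist of $N$ independent sample scenarios. We replace the last group of constraints in (13) by the single constraint $\Omega\ge\frac1N\sum_{p\in P}\sum_vd_v^+y_v^p$.

**Theorem 7.** *Consider linear costs with $d_v^+\le\lambda c_v$ for all $v$ and some $\lambda\ge1$, and independent durations with finite means. Let $\varepsilon,\delta\in(0,1/2)$. Then*

$$N=O\Big(\frac{\lambda^2}{\varepsilon^2}\Big(n\log\frac{n\lambda}\varepsilon+\log\frac1\delta\Big)\Big)$$

*samples suffice for the following to hold with probability at least $1-\delta$. Every optimal solution of the sampled program has expected total cost at most $(1+\varepsilon)\frac e{e-1}$ times the optimum over all baselines and policies.*

**Proof.** Let $X$ be the convex set of pairs $x=(F,r)$ allowed in (13), and let

$$\psi(x,p):=c^TF+\Phi^-(r)+\Phi^+(C^r(p)).$$

Let $g(x)$ be the expectation of $\psi(x,p)$, and let $\hat g(x)$ be its sample average. Both are convex and continuous, and the sampled program finds a minimizer $\hat x$ of $\hat g$. By Theorem 4, $g^*:=\inf_Xg$ is at most $e/(e-1)$ times the multi-stage optimum. By (4), it suffices to show $g(\hat x)\le(1+\varepsilon)g^*$.

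Define

$$M(x):=\sum_wd_w^+\max\{F_w,r_w\},\qquad Q(x,p):=\Phi^+(C^r(p))-\psi(0,p),$$

where $\psi(0,p)=\sum_wd_w^+D_p(v_0,w)$. Since $r$ is nondecreasing along arcs, $D_p(v_0,w)\le C_w^r(p)\le D_p(v_0,w)+r_w$. Together with $C^r\ge r$ and $d^+\le\lambda c$, this gives

$$|Q(x,p)|\le M(x)\le\lambda\,\psi(x,p),\qquad\psi(0,p)\le\lambda\,\psi(x,p).\tag{14}$$

If $g^*=0$, then $\psi(0,p)=0$ almost surely by (14). Hence $\hat g(\hat x)=0$ and $M(\hat x)=0$, and (14) gives $g(\hat x)=0$. From now on, let $g^*>0$.

Let $X':=\{x\in X:g(x)\le2g^*\}$. On this set, $M(x)\le2\lambda g^*$. Assign to $x$ the $2|V|$ coordinates

$$d_v^+F_v\qquad\text{and}\qquad r_v\sum_{w\succeq v}d_w^+\qquad(v\in V).$$

They all lie in $[0,M(x)]$. By (3), $Q(\cdot,p)$ is 1-Lipschitz with respect to the $\ell_1$-distance of these coordinates. A grid therefore yields $(n\lambda/\varepsilon)^{O(n)}$ points of $X'$ such that every point of $X'$ is within distance $\varepsilon g^*/16$ of one of them.

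By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the sample average of $Q$ is within $\varepsilon g^*/8$ of its expectation at all these points. It is then within $\varepsilon g^*/4$ on all of $X'$. The other terms of $\psi$ do not depend on $p$ or do not depend on $x$. Hence

$$g(x)-g(x')\le\hat g(x)-\hat g(x')+\varepsilon g^*/2\qquad\forall\,x,x'\in X'.\tag{15}$$

Choose $x'\in X$ with $g(x')\le(1+\varepsilon/4)g^*$, and suppose that $g(\hat x)>(1+\varepsilon)g^*$. Then some point $x$ on the segment from $x'$ to $\hat x$ has $g(x)=(1+\varepsilon)g^*$. It lies in $X'$, and $\hat g(x)\le\hat g(x')$ by convexity. Now (15) gives $g(x)\le(1+3\varepsilon/4)g^*$, a contradiction. ∎

## 7. Conclusion

We have shown that, without resource constraints and with separable earliness and lateness costs, one fixed date per task achieves the performance of any non-anticipative policy up to a constant factor. The factor is at most 4 under one separable uncertainty budget and at most $e/(e-1)$ under independent durations. Optimizing over release dates therefore carries a guarantee for the executed project, whereas optimizing a second stage with hindsight can lose a factor linear in $n$.

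If resource conflicts are resolved in advance by additional arcs, as in Bruni et al. (2017), the upper bounds apply to the extended graph. They do not cover policies that reallocate resources during execution.

Two questions remain open. The first is the exact robust gap, which lies between 3 and 4. The second is whether the constants improve for total costs when the baseline is optimized as well, since the lower bounds of Theorems 3 and 5 use a prescribed baseline.

## References

Asadpour, A., Nazerzadeh, H., 2016. Maximizing stochastic monotone submodular functions. Manage. Sci. 62 (8), 2374–2391.

Axsäter, S., 2005. Planning order releases for an assembly system with random operation times. OR Spectrum 27, 459–470.

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A., 2014. Streaming submodular maximization: massive data summarization on the fly. In: Proc. KDD 2014, pp. 671–680.

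Bendavid, I., Golany, B., 2009. Setting gates for activities in the stochastic project scheduling problem through the cross entropy methodology. Ann. Oper. Res. 172, 259–276.

Bertsimas, D., Goyal, V., Sun, X.A., 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. Math. Oper. Res. 36 (1), 24–54.

Bertsimas, D., Sim, M., 2004. The price of robustness. Oper. Res. 52, 35–53.

Bold, M., Goerigk, M., 2021. A compact reformulation of the two-stage robust resource-constrained project scheduling problem. Comput. Oper. Res. 130, 105232.

Bradac, D., Singla, S., Zuzic, G., 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. In: Proc. APPROX/RANDOM 2019.

Bruni, M.E., Di Puglia Pugliese, L., Beraldi, P., Guerriero, F., 2017. An adjustable robust optimization model for the resource-constrained project scheduling problem with uncertain activity durations. Omega 71, 66–84.

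Charikar, M., Chekuri, C., Pál, M., 2005. Sampling bounds for stochastic optimization. In: Proc. APPROX/RANDOM 2005, pp. 257–269.

Cohen, I., Postek, K., Shtern, S., 2021. An adaptive robust optimization model for parallel machine scheduling. arXiv:2102.08677.

Dean, B.C., Goemans, M.X., Vondrák, J., 2008. Approximating the stochastic knapsack problem: the benefit of adaptivity. Math. Oper. Res. 33 (4), 945–964.

Deblaere, F., Demeulemeester, E., Herroelen, W., 2011. Proactive policies for the stochastic resource-constrained project scheduling problem. European J. Oper. Res. 214 (2), 308–316.

El Housni, O., Goyal, V., 2021. On the optimality of affine policies for budgeted uncertainty sets. Math. Oper. Res. 46 (2), 674–711.

Gupta, A., Nagarajan, V., Ravi, R., 2014. Thresholded covering algorithms for robust and max–min optimization. Math. Program. 146, 583–615.

Herroelen, W., Leus, R., 2005. Project scheduling under uncertainty: Survey and research potentials. European J. Oper. Res. 165 (2), 289–306.

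Koster, A.M.C.A., Segschneider, J., Ventsch, N., 2024. Γ-robust optimization of project scheduling problems. Comput. Oper. Res. 161, 106453.

Liebchen, C., Lübbecke, M., Möhring, R., Stiller, S., 2009. The concept of recoverable robustness, linear programming recovery, and railway applications. In: Robust and Online Large-Scale Optimization. Springer, pp. 1–27.

Loève, M., 1977. Probability Theory I, fourth ed. Springer.

Möhring, R.H., Radermacher, F.J., Weiss, G., 1984. Stochastic scheduling problems I: General strategies. Z. Oper. Res. 28, 193–260.

Mountakis, K.S., Klos, T., Witteveen, C., 2017. Stochastic task networks: Trading performance for stability. In: Proc. CPAIOR 2017.

Sagnol, G., Schmidt genannt Waldschmidt, D., 2021. Restricted adaptivity in stochastic scheduling. arXiv:2106.15393.

Trietsch, D., 2006. Optimal feeding buffers for projects or batch supply chains by an exact generalization of the newsvendor result. Int. J. Prod. Res. 44 (4), 627–637.

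Van de Vonder, S., Demeulemeester, E., Herroelen, W., Leus, R., 2005. The use of buffers in project management: The trade-off between stability and makespan. Int. J. Prod. Econ. 97 (2), 227–240.

Williamson, D.P., Shmoys, D.B., 2011. The Design of Approximation Algorithms. Cambridge University Press.

Zhu, G., Bard, J., Yu, G., 2007. A two-stage stochastic programming approach for project planning with uncertain activity durations. J. Sched. 10, 167–180.
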